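# Easy Winners and Hard Scores: Semi-Random Complexity of the Dodgson and Young Rules in Large Noisy Elections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Winner determination for the Dodgson and Young rules is intractable in the worst case. Xia and Zheng began its semi-random analysis and asked for a dichotomy between easy and hard preference models.

We show that, in large elections, finding a winner and computing an exact score behave very differently. Suppose each of $n$ ballots over $m$ alternatives is uniformly random with probability $\alpha$ and otherwise drawn from a distribution chosen by an adversary. Then a polynomial-time algorithm finds and certifies the winner under either rule, except with probability $\tilde O(\sqrt{m/(\alpha n)})$.

For exact scores, we prove two dichotomies for efficiently samplable models with constant noise. They concern errorless algorithms with failure probability $1/m$ on sufficiently large polynomial electorates, and they assume NP ≠ ZPP. In a random utility model, either score is easy if and only if every pairwise comparison is a fair coin. In a neutral, reversible and extendable model, the Dodgson score is easy if and only if no distribution ranks one alternative at least two places above another with probability greater than $1/2$.

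## 1 Introduction

The Dodgson and Young rules elect the alternative closest to being a Condorcet winner. Their scores are NP-hard to compute, and their winner problems are $\Theta_2^P$-complete [2, 8, 14]. Under Impartial Culture (IC), however, a greedy algorithm computes Dodgson scores with high probability when there are enough voters [9, 13].

Xia and Zheng [17] studied the ground between these extremes, where an adversary assigns each voter a distribution from a given family. They proved that comparing a Dodgson or Young score with a threshold is hard if the adversary can almost surely fix the top $m^{\Omega(1)}$ positions of a ballot. They also proved that the greedy algorithm survives if each ballot is uniform with probability at least $1-1/m$. This leaves out, for example, Plackett–Luce and Thurstone models with bounded parameters, and every model with a constant rate of uniform noise other than IC. They proposed a dichotomy as a long-term goal:

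*Which semi-random models make winner determination tractable?*

**Our contributions.** We address this question for large electorates, where the answer depends on what is computed. As in [17], algorithms may report failure but may never give a wrong answer.

First, noise alone makes *winners* easy (Theorem 1). If each ballot is uniform with probability $\alpha$, linear programming certifies the winner with high probability once $\alpha n$ exceeds $m$ by a polylogarithmic factor. The same holds for comparing a score with a threshold fixed in advance. With polynomially many voters, the noise rate can thus be any inverse polynomial, in place of $1-1/m$.

Second, very little adversarial power makes *exact scores* hard (Theorem 2). In a neutral, efficiently samplable model, the Dodgson score is hard as soon as the adversary can improve one alternative's expected position by $1.01$ places. The constant $1$ is optimal. For the Young score, control of the top two positions suffices. Neither result needs any ballot to be predictable.

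Third, we obtain dichotomies for exact scores in two classes of noisy models (Theorem 3). Random utility models are classified for both rules. Neutral, reversible and extendable models are classified for the Dodgson rule. In particular, under the $\alpha$-IC model of [17] with any constant $0<\alpha<1$, winners are easy and exact scores are hard on the same large elections.

### 1.1 Related Works and Discussions

**Complexity of winner determination.** The linear relaxations we use are classical [2, 14]; see [10] for recent extensions. Caragiannis et al. [4] applied randomized rounding to the Dodgson relaxation, and McCabe-Dansted [12] studied relaxations as approximations to the Dodgson rule. Fitzsimmons and Hemaspaandra [6] showed that scores can be harder than winners in the worst case on restricted domains. Our separation holds in models where every ranking has positive probability.

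**Smoothed and semi-random analysis.** The model is due to Xia [15], who also bounded the probability of close elections for a fixed number of alternatives [16]. Theorem 1 needs such a bound for growing $m$. We use the chain method behind the Sperner and Littlewood–Offord theorems [5, 11]. The idea that a random gap lets an approximation certify an optimum appears in Beier and Vöcking [3].

The Dodgson and Young reductions in [17] use few voters, so that a prescribed profile survives the noise. That is impossible in our setting. We instead encode the hard instance in the dual prices of the linear relaxation. Rounding then becomes a group problem in the sense of Gomory [7], with a uniformly random target. For worst-case hardness related to group problems, see [1].

## 2 Model and Preliminaries

**Basics of voting.** A profile $P$ consists of $n$ rankings, or *ballots*, over $m\ge3$ alternatives. The *margin* of $a$ over $b$ is the number of ballots with $a\succ b$ minus the number with $b\succ a$. A *Condorcet winner* has positive margin over every other alternative.

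The *Dodgson score* of $a$ is the least number of adjacent swaps that makes $a$ a Condorcet winner. It suffices to move $a$ upward [2]. The *Young score* is the largest size of a subprofile in which $a$ is a Condorcet winner, or $0$ if there is none. We write $\mathrm{cost}(P,a)$ for the Dodgson score, or for $n$ minus the Young score. Under both rules, winners minimize cost.

**Semi-random complexity analysis.** Let $U$ be the uniform distribution on rankings.

**Definition 1 (Preference model [15]).** A model gives, for each $m$, a set $\Pi_m$ of distributions on rankings. The adversary chooses $\pi_1,\dots,\pi_n\in\Pi_m$, and ballot $i$ is drawn independently from $\pi_i$. The model is

- *neutral* if $\Pi_m$ is closed under renaming alternatives;
- *reversible* if $\Pi_m$ is closed under reversing rankings;
- *$\alpha$-noisy* if each $\pi\in\Pi_m$ equals $\alpha U+(1-\alpha)\pi'$ for some distribution $\pi'$.

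The $\alpha$-IC model is the case where $\pi'$ ranges over point masses.

An algorithm is *errorless* if, on every input, it returns the correct answer or "Failure". Failure bounds must hold for every choice of the adversary. We consider three tasks:

- **Winner:** output the set of winners.
- **DodgsonScore** and **YoungScore:** decide whether $\mathrm{cost}(P,a)\le t$, where $a$ and $t\ge0$ are fixed before $P$ is drawn.
- **Exact score:** output the score of a given alternative $a$.

**Definition 2 (Easy and hard exact scores).** An exact score is *easy* if, for some constant $C$, an errorless polynomial-time algorithm computes it with failure probability at most $1/m$ whenever $n\ge m^C$. It is *hard* if, for every integer $C\ge25$, the existence of such an algorithm for $n=m^C$ implies NP = ZPP.

Whenever a hardness hypothesis supplies a distribution for each $m$, we assume that one algorithm samples it, and names its distinguished alternatives, in time $\mathrm{poly}(m)$.

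## 3 Semi-Random Easiness of Winner Determination

**Theorem 1 (Semi-random easiness).** For both rules, there are deterministic errorless polynomial-time algorithms for Winner and for DodgsonScore or YoungScore whose failure probability under every $\alpha$-noisy model is
$$O\left(\sqrt{\frac{m\log^3(mn)}{\alpha n}}\right).$$
The implied constant is absolute, and $\alpha$ may depend on $m$ and $n$.

*Proof.* **Overview of the proof.** Rounding the linear relaxation loses about $\sqrt m$ votes, while the noise moves about $\sqrt{\alpha n}$ votes. We show that the relaxation therefore almost always settles the question. For bounded $m$ the problems are in P by integer programming in fixed dimension, so assume that $m$ is large.

**Step 1. The algorithm.** Fix $a$. A voter's *options* are the possible upward moves of $a$ (Dodgson), or staying and leaving (Young). A fractional solution gives each voter a distribution on her options. Let $\mathrm{LP}_u(P,a)$ be the least expected cost of a fractional solution in which all expected margins of $a$ are at least $u$, or $\infty$ if there is none. Put $r=\lceil\sqrt{8m\ln m}\rceil$.

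**Lemma 1.** $\mathrm{LP}_0(P,a)\le\mathrm{cost}(P,a)\le\mathrm{LP}_r(P,a)+1$.

*Proof.* The first inequality is immediate. At an optimal vertex of $\mathrm{LP}_r$, fewer than $m$ voters use more than one option. Round them independently. By Hoeffding's inequality, all margins are positive except with probability $me^{-r^2/(2m)}\le m^{-3}$. These voters cost at most $m^2$ in total, so conditioning on success raises the expected cost by at most $1$. ∎

> **Algorithm 1.**
>
> *Winner:* Return $a$ if it is a Condorcet winner, or if $\mathrm{LP}_r(P,a)+1<\mathrm{LP}_0(P,b)$ for all $b\ne a$.
>
> *Threshold:* Return YES if $a$ is a Condorcet winner or $\mathrm{LP}_r(P,a)+1\le t$. Return NO if $\mathrm{LP}_0(P,a)>t$.
>
> In all other cases, return Failure.

By Lemma 1, the algorithm is errorless.

**Step 2. The effect of promoting an alternative.** Let $j=\lfloor m/1000\rfloor$. The *height* $z$ of $a$ in a ballot is the number of alternatives below it. The ballot is *low* if $z<j$ and *high* if $z\ge m-j$. To *promote* a low ballot is to move $a$ to height $m-1-z$.

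Number the other alternatives $1,\dots,m-1$ from the bottom. Call $b$ *extreme* in the ballot if its number is less than $2j$ or greater than $m-j$. In a uniform order, this has probability at most $0.003$. A set of $\ell$ ballots is *regular* if each $b\neq a$ is extreme in at most $\ell/200$ of them.

**Lemma 2.** Let $P'$ arise from $P$ by promoting a regular set of $\ell\ge10^4r$ low ballots. Then, for all $b\neq a$,
$$\mathrm{LP}_r(P',a)\le\max\{0,\mathrm{LP}_0(P,a)-\ell/5\},\qquad \mathrm{LP}_0(P',b)\ge\mathrm{LP}_0(P,b)-\ell/200.$$

*Proof.* For the first inequality, it suffices to find a solution in $P'$ with cost at most $\mathrm{LP}_0(P,a)$ and margins at least $\ell/2$. Indeed, mix it with doing nothing until its cost drops by $\ell/5$ or reaches zero. An option changes any margin by at most twice its cost, so the margins stay at least $\ell/10\ge r$.

Start from an optimal solution of $\mathrm{LP}_0(P,a)$. For Young, let all promoted voters stay. The cost does not increase. Each promoted voter raises the margin over $b$ by at least $1$ if $b$ is not extreme, and lowers it by at most $2$ otherwise. All margins become at least $\ell/2$.

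For Dodgson, move $a$ in each promoted ballot to the larger of its old final height and its new initial height. No cost increases and no margin decreases. Let $s$ be the expected number of promoted ballots whose old final height is at least $2j$.

- If $s\le\ell/2$, every margin becomes at least $2(\ell-s-\ell/200)\ge\ell/2$.
- If $s>\ell/2$, the cost drops by at least $j\ell/2$. Mix in, with weight $j\ell/(4nm)$, the solution that puts $a$ first in every ballot. This costs at most $j\ell/4$ and gives margins at least $j\ell/(4m)\ge r$. The net saving is at least $\ell/5$, which proves the inequality directly.

For the second inequality, transfer a solution for $b$ from $P'$ to $P$. For Young it stays feasible. For Dodgson, $b$ can finish above the same alternatives at no extra cost, unless $b$ is below $a$ in a ballot that gets promoted. In that case $b$ is extreme, and one extra swap suffices. ∎

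**Step 3. A random chain of profiles.** Put $L=\ln(mn)$ and $\Delta=\lceil10^4r+C_1L\rceil$ for a large constant $C_1$. We may assume that $\alpha n$ is a large multiple of $mL^3$, since otherwise the bound is trivial.

Fix $a$. Call a voter *movable* if her ballot comes from the uniform component and is low or high. Reveal everything except whether each movable ballot is in its low or its promoted form. These $N$ remaining choices are independent fair bits.

Order the movable voters uniformly at random. Let $P_k$ be the profile in which exactly the first $k$ are promoted. Then $P$ is distributed as $P_J$, where $J\sim\mathrm{Bin}(N,1/2)$ is independent of the chain given $N$.

By Chernoff bounds, except with probability $(mn)^{-3}$, we have $N\ge\alpha n/1000$, and every block of at least $\Delta$ consecutive movable voters is regular. Fix such a chain, and put $\eta=\Delta\sqrt{L/(\alpha n)}$.

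For $k\le N/2+3\sqrt{NL}$,
$$\frac{\Pr[J=k]}{\Pr[J=k+1]}=\frac{k+1}{N-k}\le1+O(\sqrt{L/N}).$$
Also $\Pr[J>N/2+2\sqrt{NL}]\le(mn)^{-8}$. Shifting by $\Delta$ therefore gives, for every $\tau$,
$$\Pr[\tau\le J<\tau+\Delta]\le O(\eta)\Pr[J\ge\tau+\Delta]+(mn)^{-8}.\tag{1}$$

For the threshold problem, let $\tau$ be the first index with $\mathrm{LP}_0(P_\tau,a)\le t$, or $\infty$ if there is none. The algorithm returns NO before $\tau$. By Lemma 2, it returns YES from $\tau+\Delta$ on; note that $\mathrm{LP}_r=0$ means that $a$ is a Condorcet winner. So it fails with probability $O(\eta)$.

For Winner, call the minimizer of $\mathrm{LP}_0$ the *leader*, with ties broken by a fixed order. Let $\tau$ be the first index at which $a$ leads. By Lemma 2, the algorithm returns $a$ from $\tau+\Delta$ on. Averaging (1) over chains gives
$$\Pr[a\text{ leads and the algorithm fails}]\le O(\eta)\Pr[\text{the algorithm returns }a]+2(mn)^{-3}.$$
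Summing over $a$ bounds the failure probability by $O(\eta)=O(\sqrt{mL^3/(\alpha n)})$. ∎

## 4 Semi-Random Hardness of Exact Scores

The *lift* of $b$ under $\pi$ is $\sum_{c\ne b}(\Pr_\pi[b\succ c]-\frac12)$. It is the number of places by which $b$'s expected position is better than under IC. We also define
$$\kappa(\pi)=\max_{a\ne b}\Pr_\pi[b\text{ is at least two places above }a]-\tfrac12.$$

**Theorem 2 (Semi-random hardness).** Consider a neutral model and constants $\gamma,\delta>0$. Each hypothesis below is to hold for all large $m$.

(a) The exact Dodgson score is hard if some $\pi\in\Pi_m$ gives an alternative lift at least $1+\gamma$.

(b) The exact Dodgson score is hard if the model is reversible and some $\pi\in\Pi_m$ has $\kappa(\pi)\ge m^{\delta-1}$.

(c) The exact Young score is hard if some $\pi\in\Pi_m$ gives a set of at most $m^{1-\delta}$ alternatives total lift at least $(\frac12+\gamma)m$.

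**Example 1.** Suppose the adversary fixes the top $k$ positions and the rest are shuffled. Then $k=1$ satisfies (a), and $k=2$ satisfies (c). In the Mallows model with dispersion $\varphi$, the top alternative of the central ranking has position $i$ with probability proportional to $\varphi^{i-1}$. For $\varphi\le1-13/m^2$ its lift is at least $13/12-o(1)$, so (a) applies.

*Proof of Theorem 2.* **Overview of the proof.** We reduce from Exact Cover by 3-Sets (X3C). An instance is a nonempty family $\mathcal S$ of triples from a $q$-element set $E$. The question is whether $\theta=q/3$ of them cover $E$.

Step 1 encodes the instance in weights on alternatives. Step 2 finds a distribution under which a simple plan based on these weights is nearly optimal. Step 3 shows that correcting the plan's random error at the lowest possible cost requires an exact cover. Step 4 gives a coRP algorithm. We may assume that $q$ is large and $\delta\le1/2$.

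**Step 1. Encode the instance in weights.** Let $H=\mathbb Z_4\times\mathbb Z_{2q}^E$. We use a set $B$ of *items*, each with a weight $w_c$ and a value $h_c\in H$. We also use a possibly empty set $F$ of *fillers*, with weight $1$ and value $0$. Weights and values of sets are sums.

Given a common denominator $M$ of the weights, define for $A\subseteq B\cup F$ and $(x,k)\in\mathbb Z^{B\cup F}\times\mathbb Z$
$$e(A)=M(w(A)-1),\qquad[A]=(\mathbf 1_A,1),\qquad\Phi(x,k)=\big(M(w\cdot x-k),\ h\cdot x\big).$$
Thus $\Phi[A]=(e(A),h(A))\in\mathbb Z\times H$. Call $A$ *tight* if $e(A)=0$. Call $v\in\mathbb Z_{2q}^E$ *allowed* if its support lies in a member of $\mathcal S$. The next lemma is proved in Appendix A.

**Lemma 3.** In polynomial time we can construct $B,w,h,M$ and an integer $Q=\mathrm{poly}(q)$, with $q,|B|,M\le Q$, $\theta/M<1/100$ and all item weights in $[\frac14,\frac12]$, such that for every $F$:

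1. Every set with $e(A)\le\theta$ has at most three elements.
2. If $|e(A)|\le\theta$, then $h(A)=(0,v)$ with $v$ allowed. If $A$ is tight, then $h(A)=0$.
3. For each allowed $v\ne0$, some $A\subseteq B$ has $e(A)=1$ and $h(A)=(0,v)$.
4. Each $z\in\ker\Phi$ is a signed sum of at most $Q\|z\|_1$ vectors $[A]$ with $A$ tight.
5. The elements $\Phi(\mathbf 1_c,0)$, $c\in B$, generate $\mathbb Z\times H$.

Put $m=Q^{\lceil8/\delta\rceil}$ and $K=\lceil m^{1-\delta/2}\rceil$. The alternatives are a target $a$, some *priced* alternatives, and *dummies*. We associate a set $A$ and an *action* with a ballot as follows.

- **Dodgson.** The priced alternatives are $B$ and one more alternative $b^*$, and $F=\emptyset$. Dummies have weight $1$ and value $0$, so parts 1 and 2 of Lemma 3 apply to them as to fillers. If $b^*\succ a$, then $A$ is the set strictly between them, and the action raises $a$ just above $b^*$. Otherwise the voter has no action. We write $[A]=(\mathbf 1_{A\cap B},1)$. This is the vector of votes that the action gains against $B$ and $b^*$.
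- **Young.** The priced alternatives are $B\cup F$, where $|B\cup F|=K$. The set $A$ consists of the priced alternatives below $a$. The action is to leave.

In the *reference plan*, a voter acts if $w(A)<1$, acts with probability $1/m$ if $w(A)=1$, and otherwise does nothing. For a ballot drawn from $\mu$, let $f_b(\mu)$ be its expected contribution to the margin of $a$ over $b$ after this plan. This is linear in $\mu$.

**Step 2. Construct a balanced distribution.**

**Lemma 4.** In each case there are a constant $\gamma_0>0$ and an explicit list of $O(m)$ efficiently samplable mixtures of members of $\Pi_m$, including $U$, with the following property. Some mixture $\mu$ of the list gives $U$ weight at least $\gamma_0$, has $f_b(\mu)=0$ for priced $b$, and has $f_b(\mu)\ge m^{-4}$ for dummies $b$.

*Proof.* Renaming alternatives uniformly at random turns any distribution into $U$. Put $\bar x=(1+\gamma/2)/(1+\gamma)$ and $\gamma_0=(1-\bar x)/2$, taking $\gamma=1$ in case (b). In each case we apply Brouwer's theorem on a box of mixture weights whose sum is at most $\bar x+o(1)$. The remaining weight goes to $U$.

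*Case (a).* Let the lift be $\lambda$, and put $d=\lambda/(m-1)$. For priced $b$, let $\nu_b$ be $\pi$ with $b$ in the lifted role and all other names shuffled uniformly. Under $\nu_b$, we have $\Pr[b\succ a]=\frac12+d$, and all other comparisons with $a$ are fair. Give $\nu_b$ weight $x_b$.

Let $\rho_b$ be the probability that the plan raises $a$ past $b$. Then $f_b=2(\rho_b-x_bd)$ for priced $b$. For a dummy $b$, the consecutive pattern $b^*\succ b\succ a$ under $U$ gives $f_b=2\rho_b\ge2\gamma_0m^{-3}\ge m^{-4}$.

To pass an item $c$, the plan needs $a,c,b^*$ within five consecutive places. At least two of these three are shuffled, so $\rho_c=O(m^{-2})$. Since $a$ is shuffled,
$$\rho_{b^*}\le\Pr[A=\emptyset]+\sum_{c\in B}\rho_c+\frac1m\Pr[|A|=1]\le\frac{1+o(1)}m.$$
Hence $x_b\mapsto\rho_b/d$ maps the box $0\le x_{b^*}\le\bar x$, $0\le x_c\le O(1/m)$ into itself. A fixed point gives $\mu$.

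*Case (b).* Let $\kappa=\kappa(\pi)$ be attained by the pair $(a,b_0)$. Put $d=\Pr_\pi[b_0\succ a]-\frac12$, and let $p$ be the probability that $b_0$ is directly above $a$. Then $\kappa=d-p$. Let $\bar d$ be the average of $\Pr_\pi[c\succ a]-\frac12$ over $c\notin\{a,b_0\}$.

If $\bar d\ge\kappa/2$, then $a$ has lift at least $2$ under the reversal of $\pi$, and case (a) applies. We include that case's distributions in the list. Now suppose $\bar d<\kappa/2$. For priced $b$, let $\nu_b$ be the equal mixture of

- $\pi$, with $b$ in the role of $b_0$;
- the reversal of $\pi$, with a random dummy in the role of $b_0$.

In both, $a$ keeps its role and the other names are shuffled. Under $\nu_b$, the quantity $\Pr[c\succ a]-\frac12$ is $(d-\bar d)/2$ for $c=b$, is zero for other priced $c$, and is at most zero for dummies. So dummies satisfy the required bound as before, and $f_b=2\rho_b-x_b(d-\bar d)$ for priced $b$.

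For an item $c$, at least one of $c,b^*$ is shuffled in every component. Hence $\rho_c=O(1/m)$ and $0\le2\rho_{b^*}-x_{b^*}p\le O(|B|/m)$. Consider the map
$$x_c\mapsto\frac{2\rho_c}{d-\bar d},\qquad x_{b^*}\mapsto\frac{2\rho_{b^*}-x_{b^*}p}{d-\bar d-p}.$$
Both denominators are at least $\kappa/2$. The map preserves a box with $x_c=O(m^{-\delta})$ and $x_{b^*}=O(|B|m^{-\delta})$, whose total weight is $o(1)$. A fixed point gives $\mu$.

*Case (c).* Suppose $k$ alternatives have total lift $\lambda$. Then $k=o(K)$ and $\sigma:=2\lambda/(m-k)\ge1+\gamma$. For $D\subseteq B\cup F$, let $\nu_D$ assign the $k$ lifted roles to uniformly random members of $D$ and shuffle all other names. The expected margin of $b$ over $a$ is $\sigma/|D|$ for $b\in D$ and zero otherwise. Give $\nu_{B\cup F}$ weight $x_0$, and give $\nu_{(B\cup F)\setminus\{c\}}$ weight $x_c$ for each $c\in B$.

Let $\rho$ be the probability that a voter leaves. Let $\rho_b$ be the probability that she leaves and ranks $a$ above $b$. Let $d_b$ be the expected margin of $b$ over $a$ before the plan. Then
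$$f_b=\rho-2\rho_b-d_b.$$

Given the lifted alternatives, $a$ is exchangeable with at least $K-k$ priced alternatives. So $\Pr[A=\emptyset]\le1/(K-k)$ and $\Pr[|A|\le3]=O(1/K)$. A voter leaves only if $|A|\le3$.

It follows that $\rho_b=O(K^{-2})$ for every $b$. For $b\in D$, this holds by symmetry within $D$. For $b\notin D$, and under $U$, both $a$ and $b$ must be among the lowest five of at least $K-k$ exchangeable alternatives. Consequently
$$\frac{\gamma_0}{K+1}\le\rho\le\Pr[A=\emptyset]+\sum_{c\in B}\rho_c+\frac1m\Pr[|A|=1]\le\frac{1+o(1)}K.$$
All fillers share one value $\rho_F=O(1/(mK^2))$. Each item has $\rho_c\ge\gamma_0/(K(K+1))\ge\rho_F$. Therefore the map
$$x_c\mapsto\frac{2(K-1)}\sigma(\rho_c-\rho_F),\qquad x_0\mapsto\frac K\sigma\Big(\rho-2\rho_F-2\sum_{c\in B}(\rho_c-\rho_F)\Big)$$
preserves the box $0\le x_c\le O(1/K)$, $0\le x_0\le\bar x$.

At a fixed point, fillers have $d_b=\sigma x_0/K+\sum_c\sigma x_c/(K-1)=\rho-2\rho_F$. For an item $c$, the value $d_c$ is smaller by $\sigma x_c/(K-1)$, so $d_c=\rho-2\rho_c$. Thus $f_b=0$ for priced $b$. Dummies have $f_b=\rho-2\rho_b=\Omega(1/K)$. ∎

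To compute a suitable mixture, estimate each $f_b$ on each listed distribution within $m^{-11}$ by sampling. Then solve the linear constraints of Lemma 4, allowing tolerance $m^{-11}$ in the $f_b$. Except with probability $o(1/m)$, the resulting $\mu$ meets them within $2m^{-11}$.

Draw $n=m^C$ independent ballots from $\mu$, where $C\ge25$, and run the reference plan. Let $A_i$ be the set of voter $i$, and let $X_0$ be the set of voters who act. We check two conditions.

**(C1)** After the plan, the margins of $a$ over priced alternatives are at most $nm^{-10}$ in absolute value. Its margins over dummies are at least $nm^{-5}$.

**(C2)** Each possible set $A$ with $e(A)\in\{0,1\}$ occurs for at least $nm^{-6}$ voters outside $X_0$. Each tight set also occurs for at least $nm^{-6}$ voters in $X_0$.

Every possible set of size at most three has probability at least $m^{-4}$ under $U$. By Hoeffding's inequality, both conditions hold except with probability $o(1/m)$.

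**Step 3. Read the answer from the score.** We define a residual vector $z$ and an element $g\in\mathbb Z\times H$.

For Dodgson, the coordinate of $z$ at a priced $b$ is $\lfloor n/2\rfloor+1$ minus the votes for $a$ against $b$ after the plan. Put $g=(M,0)$.

For Young, put $W=w(B\cup F)$ and
$$z(s)=\sum_{i\notin X_0}[A_i]-\Big(\frac{s+1}2\mathbf 1,\ s\Big),\qquad z=z(1),\qquad g=\Phi(\mathbf 1,2)=\big(M(W-2),h(B)\big).$$

The last condition can also be checked in polynomial time.

**(C3)** $\Phi(z)\equiv(\theta,0,v)\pmod g$ for some $v\in\mathbb Z_{2q}^E$ with no zero coordinate.

Assume (C1)–(C3) for the rest of this step. For Dodgson, (C1) gives $\|z\|_1\le nm^{-8}$.

For Young, (C3) gives an odd integer $t$ with $\Phi(z(t))=(\theta,0,v)$. In this step, replace $z$ by $z(t)$. The first coordinate of $\Phi(z(s))$, divided by $M$, is
$$\Gamma(s)=\sum_i\max\{w(A_i)-1,0\}-\frac{W(s+1)}2+s.$$
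This function has slope at most $-1$, and $\Gamma(t)=\theta/M$. At $s_0=n-|X_0|$, condition (C1) bounds the entries of $z(s_0)$ by $nm^{-10}$, so $|\Gamma(s_0)|\le nm^{-9}$. Hence $|t-s_0|\le2nm^{-9}$, and again $\|z\|_1\le nm^{-8}$. Also $t>0$, because (C1) gives $s_0\ge nm^{-5}$.

Call a set $X$ of acting voters a *repair* if
$$z=\sum_{i\in X\setminus X_0}[A_i]-\sum_{i\in X_0\setminus X}[A_i]\qquad\text{and}\qquad\sum_{i\in X\triangle X_0}|e(A_i)|\le\theta.$$

**Claim 1.** If a repair exists, the X3C instance is a YES instance. Every YES instance has a repair with $|X\triangle X_0|\le nm^{-6}$.

*Proof.* Apply the $H$-component of $\Phi$ to a repair. Tight sets contribute zero, and at most $\theta$ sets are not tight. By Lemma 3(2), $v$ is a sum of at most $\theta$ allowed vectors. Since $v$ has no zero coordinate, $\theta$ triples cover $E$.

Conversely, an exact cover splits $v$ into $\theta$ nonzero allowed vectors. Subtract from $z$ the corresponding vectors $[A]$ from Lemma 3(3). For Dodgson, also add or subtract at most $\|z\|_1+1$ copies of $(\mathbf 0,1)$, the vector of a tight set consisting of one dummy. This brings the remainder into $\ker\Phi$.

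By Lemma 3(4), $z$ is a sum of $\theta$ vectors with $e(A)=1$ and $O(Q(\|z\|_1+q))$ signed tight vectors. There are fewer than $nm^{-6}$ terms, so (C2) supplies distinct voters for all of them. ∎

**Claim 2.** We can compute $t$ such that the X3C instance is a YES instance if and only if the Dodgson score of $a$ is at most $t$ (respectively, the Young score is at least $t$).

*Proof.* *Dodgson.* Set $w_{b^*}=-1$ and define prices $y_b=1-w_b$. Priced alternatives have $y_b\ge\frac12$, and dummies have $y_b=0$. Let $D_b$ be $\lfloor n/2\rfloor+1$ minus the original votes for $a$ against $b$.

Suppose a solution raises $a$ past the set $T_i$ in ballot $i$ and gains $D_b+u_b$ votes against $b$, with integers $u_b\ge0$. Its cost is
$$\sum_i|T_i|=\sum_by_bD_b+\sum_by_bu_b+\sum_iw(T_i).$$
Doing nothing has $w(T_i)=0$, and acting has $w(T_i)=w(A_i)-1$. Every other option exceeds one of these by at least $\frac14$. Thus the reference plan minimizes each $w(T_i)$. Put
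$$t=\sum_by_bD_b+\sum_{i\in X_0}(w(A_i)-1)+\frac\theta M.$$
A solution of cost at most $t$ has $u_b=0$ for all priced $b$, and each voter acts or does nothing. Its acting voters therefore form a repair.

Conversely, the repair from Claim 1 costs at most $t$ and makes $a$ beat every priced alternative. It changes each margin by at most $2nm^{-6}$, so $a$ also beats the dummies by (C1).

*Young.* Use the $t$ defined above. Suppose removing $X$ leaves $s$ voters for whom $a$ is a Condorcet winner, with $(s+1)/2+u_b$ votes against each priced $b$. Here $u_b$ is a nonnegative multiple of $\frac12$. Summing $w(A_i)-1$ over the remaining voters gives
$$\Gamma(s)=\sum_bw_bu_b+\sum_{i\in X\triangle X_0}|w(A_i)-1|\ge0.$$
If $s\ge t$, this forces $s=t$. Since $\theta/M<\frac18$, it also forces every $u_b=0$, so $X$ is a repair.

Conversely, the repair from Claim 1 leaves exactly $t$ voters, with margin $1$ over every priced alternative. By (C1), the margins over dummies remain positive. ∎

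**Step 4. Use the score algorithm to solve X3C.**

**Claim 3.** Condition (C3) holds with probability at least $m^{-1+\delta/4}$.

*Proof.* Let $G=(\mathbb Z\times H)/\langle g\rangle$, and let $g_1\le MK$ be the first coordinate of $g$. Then $|G|=g_1|H|$, and the exponent of $G$ is at most $8qg_1\le m^2$. The classes in (C3) number $(2q-1)^q\ge|H|/8$. They form a fraction at least $1/(8MK)\ge2m^{-1+\delta/4}$ of $G$.

The class of $\Phi(z)$ is a constant plus a sum of $n$ independent, identically distributed terms. For $c\in B$, consider the ballot events "$a$ is first" and "$c$ is first and $a$ is second". Each has probability at least $\gamma_0m^{-2}$, and the voter acts in neither. Each determines the voter's term, and the two terms differ by $\pm\Phi(\mathbf 1_c,0)$.

By Lemma 3(5), every nontrivial character of $G$ is nontrivial on one of these differences. Its value there is a root of unity of order at most $m^2$. Its expectation on one term therefore has modulus $1-\Omega(m^{-6})$. By Fourier inversion, the class of $\Phi(z)$ is within $|G|e^{-\Omega(nm^{-6})}$ of uniform in total variation. This is $o(1/m)$, since $\ln|G|=O(m)$. ∎

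Let Alg compute the exact score, without errors and with failure probability at most $1/m$.

> **Algorithm 2.** Construct the weights, $\mu$, the profile and $X_0$, and run Alg. Return NO if (C1)–(C3) hold and Alg returns a score violating the bound in Claim 2. Otherwise return YES.

By Claim 2, Algorithm 2 never rejects a YES instance. Drawing ballots from $\mu$ is a random choice among legal strategies of the adversary, so Alg fails with probability at most $1/m$. A NO instance is therefore rejected with probability at least $m^{-1+\delta/4}-2/m\ge1/m$.

Repeating $O(m)$ times puts X3C in coRP. Then RP ⊆ NP ⊆ coRP, so RP = coRP and NP = ZPP. ∎

Hardness of exact scores also shows that the exponent of $n$ in Theorem 1 is optimal for DodgsonScore.

**Corollary 1.** Under the hypothesis of Theorem 2(a) or 2(b), no errorless polynomial-time algorithm for DodgsonScore has failure probability $m^{O(1)}n^{-1/2-\varepsilon}$ for a constant $\varepsilon>0$, unless NP = ZPP.

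*Proof.* Changing one ballot changes the Dodgson score by at most $m$. By McDiarmid's inequality, for each strategy of the adversary the score lies in a fixed interval of length $O(m\sqrt{n\log m})$, except with probability $1/(2m)$.

Query every threshold from $0$ to $nm$. The score is determined unless it falls outside this interval or a query in or next to the interval fails. For $n=m^C$ with $C$ large, a union bound gives total failure probability at most $1/m$. Now apply Theorem 2. ∎

## 5 Dichotomies for Exact Scores

We now consider two ways in which a model can be consistent across different numbers of alternatives.

**Definition 3 (Random utility model).** Fix a set of *types*. A *random utility model* assigns a distribution on rankings to each finite list of types, compatibly with permuting the list and deleting entries. The set $\Pi_m$ consists of the distributions for lists of length $m$. We require polynomial-time sampling for lists over any two fixed types. The model is *unbiased* if every pairwise comparison has probability $1/2$.

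For example, a type may be a continuous distribution from which an alternative's utility is drawn independently. This includes the Plackett–Luce and Thurstone models. Mixing every distribution with $U$ at a fixed rate gives another random utility model. Gaussian utilities with equal means and different variances give an unbiased model other than IC.

**Definition 4 (Extendable model).** A model is *extendable* if each $\pi\in\Pi_m$ arises from a member of $\Pi_{m+1}$ by deleting the new alternative. We require each $\pi$ to have a sequence of successive extensions that is samplable in polynomial time.

**Theorem 3 (Dichotomies).** Fix a constant $\alpha>0$.

(a) In an $\alpha$-noisy random utility model, the exact Dodgson and Young scores are both easy if the model is unbiased. Otherwise both are hard.

(b) In an $\alpha$-noisy, neutral, reversible and extendable model, the exact Dodgson score is easy if $\kappa(\pi)\le0$ for all $m$ and all $\pi\in\Pi_m$. Otherwise it is hard.

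*Proof.* We first recall the greedy certificate of [9, 13]. Suppose that, for each $b$, fewer than half the voters rank $b$ at least two places above $a$. Then every missing vote against $b$ can be gained by one swap, in a ballot where $b$ is directly above $a$. No swap gains more than one vote, so the Dodgson score is $\sum_b\max\{D_b,0\}$, with $D_b$ as in Claim 2.

If $\kappa(\pi)\le-\varepsilon$ throughout $\Pi_m$, this certificate fails with probability at most $me^{-2n\varepsilon^2}$. The Dodgson score is therefore easy when $\varepsilon\geq 1/\mathrm{poly}(m)$.

(a) In an unbiased model, $\kappa(\pi)\le-\alpha/m$, so the Dodgson score is easy. For Young, let $k$ be the larger of $0$ and one minus the smallest margin of $a$. At least $k$ voters must leave. If at least $k$ voters rank $a$ last, removing $k$ of them certifies that the score is $n-k$.

For $n\ge4m/\alpha$, except with probability $me^{-\Omega(\alpha^2n/m^2)}$, we have $k\le\alpha n/(2m)$ and at least $\alpha n/(2m)$ voters rank $a$ last. So the Young score is easy.

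In a biased model, some type beats another with probability $\frac12+\beta$ for a constant $\beta>0$. Give $k$ alternatives the first type and all others the second. Their total lift is $k(m-k)\beta$. Theorem 2(a) applies with $k=1$, and Theorem 2(c) applies with $k=\lceil1/\beta\rceil$.

(b) Let $\pi'\in\Pi_{m+1}$ extend $\pi\in\Pi_m$. If $b$ is at least two places above $a$, it remains so when an alternative is inserted. In addition, with probability at least $\alpha/(m(m+1))$, we have $b\succ a$ with only the new alternative between them. Thus
$$\kappa(\pi')\ge\kappa(\pi)+\frac{\alpha}{m(m+1)}.$$
If $\kappa$ is never positive, then $\kappa(\pi)\le-\alpha/(m(m+1))$ throughout $\Pi_m$, and the score is easy. Otherwise some fixed $\pi$ has $\kappa(\pi)>0$. All its extensions have at least this value, and Theorem 2(b) applies. ∎

**Example 2.** The easy side of (b) includes strongly biased models. Let the adversary keep one chosen ordered pair adjacent, shuffle everything else, and add noise at a constant rate. The chosen comparison is biased, but $\kappa\le0$ always holds.

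**Example 3.** Let the adversary put a chosen alternative first with probability $\varepsilon$, with the ballot otherwise uniform. The largest lift is $\varepsilon(m-1)/2$, and $\kappa\le\varepsilon/2-(1-\varepsilon)/m$. If the lift is at most $1-\gamma$, the greedy certificate makes the Dodgson score easy. So the constant $1$ in Theorem 2(a) cannot be lowered.

## 6 Conclusion

In sufficiently large polynomial electorates, any inverse-polynomial rate of uniform noise makes Dodgson and Young winners easy to certify with high probability. Exact scores remain hard under very weak adversaries, and Theorem 3 identifies the boundary in two classes of models.

We have not classified all neutral models. Models that can demote a few alternatives but cannot promote any are a natural next case, as is a Young analogue of Theorem 3(b). Our hardness results use both errorlessness and the failure bound $1/m$, and we do not know whether they extend to constant failure probability. The best dependence on $m$ in Theorem 1 is also left open.

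## A Proof of Lemma 3

**Construction.** Let $V$ be the set of vectors in $\mathbb Z_{2q}^E$ with at most three nonzero coordinates. Put $R=4|V|^4+1$. For the $i$-th vector $v\in V$, set
$$\xi_v=2q\,(i+i^2R+i^3R^2+i^4R^3).$$
A sum of four such numbers determines the first four power sums of their indices, and hence the multiset of summands. The same follows for sums of two.

Let $Z=4\max_v\xi_v+1$. Let $T$ be a power of $4$ in $[100Z,400Z)$, and put $M=6144T$. We use the following integer *labels*:

- the *small* labels $-Z,\dots,Z$;
- the *powers* $(-2)^i$, $i\geq0$, of absolute value at most $1024T$;
- the label $-20T$;
- $X_v=5T+\xi_v$ for $v\in V$;
- $Y_{vv'}=-10T-\xi_v-\xi_{v'}$ for $v,v'\in V$;
- *relation labels* $20T+\xi_{v_1}+\dots+\xi_{v_4}+\epsilon$, one for each multiset of four vectors in $V$ whose sum is allowed. Here $\epsilon=0$ if the sum is zero, and $\epsilon=1$ otherwise.

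For each label $\ell$, create three items of weight $\frac13+\ell/M$. Their value in $H$ is $(1,v)$ for $X_v$, is $-(2,v+v')$ for $Y_{vv'}$, and is zero otherwise. All sizes are polynomial in $q$.

**Parts 1–3.** Three items weigh $\frac12$, three weigh $\frac14$, and all others have weights in $[\frac5{16},\frac38]$. Any four items or fillers weigh at least $\frac{17}{16}$, which proves part 1.

A set with $|e(A)|\le\theta$ is a single filler, a pair of items of weight $\frac12$, or a triple of items. For a triple, $e(A)$ is the sum of its labels. Only triples containing an $X$ or $Y$ label can have nonzero value, so consider such a triple.

After division by $T$, each label is either an integer power of $-2$ or within $0.01$ of one of $0,5,-10,20,-20$. These three reference values sum to within $0.04$ of zero. We distinguish cases by the number of powers.

- With two powers, their sum is within $0.04$ of $-5$ or $10$. The one of larger absolute value has the sign of the sum and is within a factor two of it. So it is $-8$ or $16$, and the other is near $3$ or $-6$. This is impossible.
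- With one power, that power is within $0.04$ of a multiple of $5$, hence of $0$. We may treat it as $0$.
- Among $0,5,-10,20,-20$, the only zero-sum triples containing $5$ or $-10$ are $(5,5,-10)$ and $(-10,-10,20)$.

Thus the triple consists of two $X$ labels and a $Y$ label, or of two $Y$ labels and a relation label. All $\xi_v$ are multiples of $2q>\theta+1$, so their contributions must cancel exactly. The multisets of indices therefore agree.

In the first case, $e(A)=0$ and $h(A)=0$. In the second, $e(A)=\epsilon$ and $h(A)=(0,-v_1-\dots-v_4)$. This proves part 2. The multiset $\{-v,0,0,0\}$ gives part 3.

**Parts 4 and 5.** Work in $\mathbb Z^{B\cup F}\times\mathbb Z$ modulo the vectors of tight sets. By part 2, $\Phi$ is defined on this quotient.

Each label occurs once or twice in a zero-sum triple of one of the forms
$$(\ell,-\ell,0),\quad(\ell,\ell,-2\ell),\quad(-20T,4T,16T),\quad(\ell,-20T,20T-\ell),\quad(X_v,X_{v'},Y_{vv'}).\tag{2}$$
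Exchanging copies in such a triple shows that all items $c$ with label $\ell$ give the same class of $(\mathbf 1_c,0)$. Call it $\langle\ell\rangle$. Let $o$ be the class of $(\mathbf 0,1)$, and define
$$u=\langle1\rangle-\langle0\rangle,\qquad\psi(\ell)=\langle\ell\rangle-\langle0\rangle-\ell u.$$

The triple $(0,0,0)$ gives $o=-3\langle0\rangle$. Hence $\psi$ sums to zero on every zero-sum triple of labels. We have $\psi(0)=\psi(1)=0$. The triples $(\ell,-\ell,0)$ and $(\ell,1,-\ell-1)$ then show inductively that $\psi$ vanishes on small labels. By (2), it also vanishes on powers, on $-20T$, and on relation labels.

The tight pair of items of weight $\frac12$ gives $2\langle M/6\rangle+o=0$. Thus $\langle0\rangle=(M/3)u$ and $o=-Mu$. Each filler has class $-o$.

Write $\chi_v=\psi(X_v)$. Then $\psi(Y_{vv'})=-\chi_v-\chi_{v'}$. The relation labels with $\epsilon=0$ give
$$\chi_{v_1}+\dots+\chi_{v_4}=0\quad\text{whenever}\quad v_1+\dots+v_4=0.$$
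In particular, $4\chi_0=0$. Put $\omega_v=\chi_v-\chi_0$. The multisets $\{v,-v,0,0\}$ and $\{v,v',-v-v',0\}$ give $\omega_{v+v'}=\omega_v+\omega_{v'}$ whenever $v,v',v+v'\in V$. Writing $\omega_i$ for the value at the $i$-th unit vector, we obtain $\omega_v=\sum_{i\in E}v_i\omega_i$ and $2q\,\omega_i=0$.

The quotient is therefore generated by $u$, $\chi_0$ and the $\omega_i$. The map $\Phi$ sends them to the standard generators of $\mathbb Z\times\mathbb Z_4\times\mathbb Z_{2q}^E$. They are integer combinations of item vectors, which proves part 5.

Each identity above uses $\mathrm{poly}(q)$ tight vectors, counted with multiplicity. For the powers, the count essentially doubles at each of $O(\log M)$ steps, so it too is polynomial. Thus any vector $z$ can be reduced, using $\mathrm{poly}(q)\|z\|_1$ tight vectors, to a combination of $u,\chi_0,\omega_i$ with coefficients at most $\mathrm{poly}(q)\|z\|_1$.

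If $\Phi(z)=0$, the coefficient of $u$ is zero, that of $\chi_0$ is divisible by $4$, and those of the $\omega_i$ are divisible by $2q$. The identities $4\chi_0=0$ and $2q\,\omega_i=0$ remove them using another $\mathrm{poly}(q)\|z\|_1$ tight vectors. Taking $Q$ to be a sufficiently large fixed polynomial in $q$ proves part 4. ∎
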